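# Very Large Barrier Updates in Kernel-Based Interior-Point Algorithms for CQP: Lower Bounds and a Matching Step Size Rule

Claude

*Autonomous unpublished manuscript*

**Abstract** The iteration bounds of kernel-based algorithms for convex quadratic programming (CQP) contain the factor $\log(n/\varepsilon)$. We ask how far it can be reduced by choosing only the step sizes and the barrier update. We work in exact arithmetic, with a fixed threshold and a class of kernels of quadratic growth. The class contains the logarithmic kernel and the hyperbolic-logarithmic kernel of Chalekh and Djeffal. For every CQP with an interior point, strictly complementary or not, an explicit rule completes every sufficiently large update in $O(n)$ steps, once the barrier parameter is below a level that depends on the data. Hence the iteration count can be made independent of $\varepsilon$. We construct a problem on which $n$ steps are necessary, whatever the step sizes. For the logarithmic kernel, started on the central path, $n$ is the exact answer. On another fixed problem, the hyperbolic-logarithmic kernel with exact line search needs $\Omega(\sqrt{\log(1/\varepsilon)})$ steps for every fixed update parameter, while the logarithmic kernel needs a bounded number for a suitable one.

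**Keywords** Convex quadratic programming, kernel function, interior-point methods, lower bound, strict complementarity.

**AMS 2010 subject classifications** 90C20, 90C51

## 1. Introduction

Since the work of *Karmarkar* [1] in 1984, the complexity of interior-point methods (IPMs) has been stated as a function of the dimension $n$ times the number of digits required. In 2004, *Bai et al* [2] gave a general analysis of primal-dual IPMs based on kernel functions. In 2024, *Chalekh and Djeffal* [3] applied it to CQP with the kernel

$$\psi_h(t)=t^2-1-\log t+\frac{\cosh^p(t^{-1})-\cosh^p(1)}{p\,a\,t^p},\qquad a=\tanh(1)\cosh^p(1),\quad p\ge4. \tag{1}$$

For fixed $n$, their bound has order $\theta^{-1}(1-\theta)^{-(p+4)/(2p)}\log(1/\varepsilon)$. No update parameter $\theta$ brings it below $\log(1/\varepsilon)$.

The dependence on $\varepsilon$ has been studied for other IPMs. In [4], *Ye and Anstreicher* obtained quadratic convergence when a strictly complementary solution exists. A CQP need not have one, and then *Monteiro and Wright* [5] and *El-Bakry et al* [6] showed that the usual Newton-based methods converge only linearly. In [7, 8, 9], *Mizuno*, *Stoer et al* and *Sturm* recovered a finite superlinear order with modified or higher-order directions. For linear programming, bounds independent of $\varepsilon$ were obtained by *Ye* [10] with a projection step, and by *Vavasis and Ye* [11] and *Allamigeon et al* [12] with layered least squares steps. The lower bounds of *Todd and Ye* [13] and *Allamigeon et al* [14] concern methods that stay in a neighborhood of the central path.

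Our objective is to find the limit of what the algorithm of [3] can achieve when its direction is left unchanged. For the kernels of Definition 1 and a fixed threshold, we prove the following.

1. Near the solution set, every sufficiently large update can be completed in $O(n)$ steps (Theorem 1). The whole run then has a length that depends on the data but not on $\varepsilon$ (Corollary 1).
2. At least $n$ steps can be necessary, with arbitrary step sizes and no neighborhood for the inner iterates (Theorem 3). The logarithmic kernel attains $n$ from the central path (Theorem 2).
3. With exact line search, one update can cost $\Omega(\log\frac1{1-\theta})$ steps on a fixed problem, for $\psi_h$ and every other kernel of the class that is steeper than the logarithmic one (Theorem 4).

As far as we know, no bound independent of $\varepsilon$ was known for a primal-dual method for CQP that only moves along these directions.

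Two older ideas enter the step size rule. Settling one coordinate per step recalls purification [15] and the boundary behavior of IPMs studied by *Megiddo and Shub* [16]. Doubling the Newton step is a classical remedy at singular roots, see *Kelley and Suresh* [17], and *Oberlin and Wright* [18] used it for complementarity problems.

Section 2 recalls the algorithm. Section 3 studies the directions near the solution set, and then proves the upper and the lower bounds.

Products, quotients and functions of vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the 2-norm. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. A superscript $+$ denotes the value after a step.

## 2. Preliminaries

We consider

$$\min\left\{c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\right\}, \tag{P}$$

where $Q$ is symmetric positive semidefinite and $A\in\mathbb R^{m\times n}$ has rank $m$, with $0\le m<n$. Let $\mathcal F$ be the affine space of pairs $z=(x,s)$ such that $Ax=b$ and $A^Ty+s-Qx=c$ for some $y$. A positive $z\in\mathcal F$ is called *interior*.

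**Assumption 1.** An interior point exists.

Then the solutions, that is, the nonnegative $z\in\mathcal F$ with $xs=0$, form a nonempty bounded set. For each $\mu>0$ there is a unique interior point with $xs=\mu e$, the $\mu$-center.

For an interior point and $\mu>0$, put

$$u=\frac{xs}{\mu},\qquad v=\sqrt u,\qquad \Psi=\sum_i\psi(v_i),$$

where $\psi$ is the kernel. We call $z$ *$\gamma$-centered for $\mu$* if $\gamma^{-1}e\le u\le\gamma e$.

Let $\mathcal L$ be the linear space parallel to $\mathcal F$. The search direction is the unique solution of

$$\Delta z=(\Delta x,\Delta s)\in\mathcal L,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v). \tag{2}$$

Write $\xi=\Delta x/x$ and $\eta=\Delta s/s$. Every element of $\mathcal L$ has $\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$. Therefore

$$\sum_iu_i\xi_i\eta_i\ge0,\qquad \sum_iu_i(\xi_i^2+\eta_i^2)\le\sum_iu_i(\xi_i+\eta_i)^2. \tag{3}$$

```
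INPUT: ε > 0, τ > 0, 0 < θ < 1, an interior z and μ > 0 with Ψ ≤ τ.
WHILE nμ ≥ ε DO
    μ := (1 − θ)μ
    WHILE Ψ > τ DO                      (inner loop)
        solve (2)
        choose α > 0 such that z + αΔz is interior
        z := z + αΔz
```

*Figure 1. The generic algorithm of [3].*

## 3. The admissible kernel functions and their properties

Multiplying $\psi$ by a constant only rescales $\tau$ and the step sizes, so we may normalize it.

**Definition 1.** A kernel $\psi$ is *admissible* if $\psi(1)=0$ and $t\psi'(t)=t^2-\beta(t^2)$, where $\beta$ is continuously differentiable, $\beta\ge1$ on $(0,1]$, and $0\le\beta\le1$ on $[1,\infty)$. It is *steep* if also $\beta(u)\to\infty$ as $u\to0$.

The logarithmic kernel $\psi_l(t)=(t^2-1)/2-\log t$ has $\beta\equiv1$. The kernels $(t^2-1)/2+(t^{1-q}-1)/(q-1)$, $q>1$, are steep.

**Lemma 1.** The kernel $\psi_h/2$ is admissible and steep.

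*Proof.* Differentiating (1) gives $\beta(t^2)=(1+f(t))/2$, where

$$f(t)=\frac{\cosh^p(t^{-1})-\cosh^p(1)+t^{-1}\tanh(t^{-1})\cosh^p(t^{-1})}{at^p}.$$

Since $\cosh$ and $\tanh$ increase, $f(t)\ge t^{-p-1}$ for $t\le1$ and $f(t)\le t^{-p-1}$ for $t\ge1$. For $t\ge1$ we also have $\log\cosh(1)-\log\cosh(t^{-1})\le1-t^{-1}\le\log t$. Hence $f(t)\ge\coth(1)(t^{-2p}-t^{-p})\ge-\coth(1)/4>-1$. □

Formula (12) of [3] has $t^{-p-1}$ where the derivative of (1) has $t^{-1}$. We use the derivative of (1). A step size $\alpha$ below corresponds to $\alpha/2$ in [3].

From now on $\psi$ is admissible. Put $g(u)=1-\beta(u)/u$ and $g_i=g(u_i)$. Then

$$\xi_i+\eta_i=-g_i,\qquad u_i^+=u_i(1+\alpha\xi_i)(1+\alpha\eta_i),\qquad \frac{d}{du}\psi(\sqrt u)=\frac{g(u)}2 .$$

Definition 1 gives $g\le1$ and $g(u)/(1-1/u)\ge1$ for $u\ne1$. It also gives a constant $M\ge1$ such that

$$|g(u)|\le M|1-1/u|,\qquad|\beta(u)-1|\le M|1-1/u|\qquad(u\ge1/2). \tag{4}$$

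Finally $\psi\ge\psi_l$. So there is $\gamma_\tau\ge1$, depending only on $\tau$, such that $\Psi\le\tau$ implies that $z$ is $\gamma_\tau$-centered.

Let $z^*$ be a solution of maximal support, let $J=\{j:x_j^*=s_j^*=0\}$, and let $B$ be the complement of $J$. For each $i$ with $s_i^*>0$ we exchange the names of $x_i$ and $s_i$. This does not affect (2), (3) or the algorithm. Afterwards $s^*=0$, $x_J^*=0$ and $x_B^*>0$.

**Lemma 2.** If $z$ is $\gamma$-centered for $\mu_0\le1$, then $x_B\asymp1$, $s_B\asymp\mu_0$ and $x_J,s_J\asymp\sqrt{\mu_0}$, with constants depending on (P) and $\gamma$.

*Proof.* This is standard (compare [5]). Before the exchange of names,

$$x^Ts=(x-x^*)^TQ(x-x^*)+(x^{*T}s+s^{*T}x).$$

So the solutions are the nonnegative points of $\mathcal F$ with $Q(x-x^*)=0$ and $x^{*T}s+s^{*T}x=0$. By Hoffman's theorem [19], the distance to a nonempty polyhedron is at most a constant times the residual. Thus $z$ is within $O(\sqrt{\mu_0})$ of a solution, which gives $z=O(1)$ and $x_J,s_J=O(\sqrt{\mu_0})$. After the exchange, the identity gives $s_B=O(\mu_0)$. The lower bounds follow from $x_is_i\ge\mu_0/\gamma$. □

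Define the subspace $U=\{\Delta x_B:\Delta z\in\mathcal L,\ \Delta s=0,\ \Delta x_J=0\}$. Every $\Delta z\in\mathcal L$ satisfies

$$\Delta s_B\perp U,\qquad \operatorname{dist}(\Delta x_B,U)=O(\|\Delta s\|+\|\Delta x_J\|). \tag{5}$$

The first relation holds because $\Delta x^T\Delta s$ stays nonnegative when any element of $U$ is added to $\Delta x_B$. The second holds because $U$ is the null space of $\Delta z\mapsto(\Delta s,\Delta x_J)$ on $\mathcal L$. Applying (5) to $z-z^*$ shows that $s_B\perp U$ for all $z\in\mathcal F$.

**Lemma 3** (*Stewart* [20]). The projections onto a subspace $U$ in the inner products given by positive diagonal matrices $D$ have uniformly bounded norms. Consequently there is $\chi$ such that $Dw\perp U$ implies $\|w\|\le\chi\operatorname{dist}(w,U)$, for all such $D$.

For a fixed problem, call a sequence of triples $(z,\mu,\mu_0)$ *regular* if $\mu_0\to0$, $\mu/\mu_0\to0$, and

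$$x_B\asymp1,\qquad s_B=O(\mu_0),\qquad x_J,s_J\asymp\sqrt{\mu_0},\qquad u\ge e/2 .$$

Then $u_j\asymp\mu_0/\mu\to\infty$ for $j\in J$. We pass to subsequences freely, so that bounded quantities converge, index sets are constant, and each $u_i$ converges or tends to infinity. Let $E\subseteq B$ be the set of $i$ for which $u_i$ stays bounded.

**Lemma 4.** Along a regular sequence, $\xi$ and $\eta$ are bounded, and

(i) $\xi_i\to0$ and $\eta_i\to-1$ for $i\in B\setminus E$;

(ii) $\sum_Eu_i\xi_i^2\le\sum_E\beta(u_i)\xi_i+o(1)$;

(iii) $\xi_j$ and $\eta_j$ are $-\frac12+O(\mu/\mu_0+\|s_B\|/\sqrt{\mu_0})$ for $j\in J$.

*Proof.* The right-hand side of (2) is $-xs+\mu\beta(u)$. Split $\Delta z=\Delta^az+\Delta^cz$ accordingly.

For the first part, (3) gives $\sum x_is_i((\xi_i^a)^2+(\eta_i^a)^2)\le x^Ts=O(\mu_0)$. Hence $\Delta^as$ and $\Delta^ax_J$ are $O(\sqrt{\mu_0})$. Also $(s_B/x_B)\Delta^ax_B=-s_B-\Delta^as_B$ is orthogonal to $U$. By (5) and Lemma 3, $\xi_B^a=O(\sqrt{\mu_0})$.

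For the second part, (3) gives $\sum u_i(\xi_i^c)^2\le\sum\beta(u_i)^2/u_i=O(1)$. So $\xi^c$ is bounded, and $\xi_i^c\to0$ outside $E$. This proves (i) and the boundedness on $B$. The first inequality of (3) reads $\sum u_i(\xi_i^c)^2\le\sum\beta(u_i)\xi_i^c$, which gives (ii).

For (iii), the vector $\Delta z+\frac12(z-z^*)$ lies in $\mathcal L$, and its $s_B$-part is $O(\|s_B\|)$. Subtract an element of $\mathcal L$ that has the same $s_B$-part and norm $O(\|s_B\|)$. Let $\hat\xi,\hat\eta$ be the relative components of the result. Then $\hat\eta_B=0$, so (3) holds with the sums restricted to $J$. On $J$, the numbers $\hat\xi_j$ and $\hat\eta_j$ differ from $\xi_j+\frac12$ and $\eta_j+\frac12$ by $O(\|s_B\|/\sqrt{\mu_0})$. Hence

$$\hat\xi_j+\hat\eta_j=\beta(u_j)/u_j+O(\|s_B\|/\sqrt{\mu_0}).$$

The $u_j$, $j\in J$, all have order $\mu_0/\mu$, so (3) yields (iii). □

### 3.1. Complexity analysis

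Fix $\gamma\ge1$ and put $H=2\gamma^2$. In this subsection $C$ denotes constants that depend only on $M$ and $H$, and $\kappa>0$ is sufficiently small in terms of $M$ and $H$. Define

$$F=\{i:u_i\le H\},\qquad G=\{i:u_i>H\},\qquad \rho=\max_i\max\{|\xi_i|,|\eta_i|\},$$

$$\omega(u)=\frac{(u-1)^2}{u^3},\qquad S=\sum_{i=1}^n\omega(u_i)+\sum_{i\in F}(\xi_i^2+\eta_i^2).$$

**Rule R.** If $G\ne\emptyset$ and $S\le\kappa$, take the *long step*: the least $\alpha>0$ such that $u_i^+=1$ for some $i\in G$. Otherwise take the *short step* $\alpha=\kappa/(1+\rho^2)$.

The rule is symmetric in $x_i$ and $s_i$, and it does not use $B$ or $J$.

**Lemma 5.** Let $u\ge e/2$. A short step multiplies each variable by a factor in $[\frac12,\frac32]$ and keeps $u\ge e/2$. If $G=\emptyset$, then $G$ stays empty, and the inner loop ends after $O(n)$ steps, with a constant depending on $M$, $H$ and $\tau$.

*Proof.* We have $\alpha\rho\le\kappa/2$ and $\alpha\rho^2\le\kappa$. So $u_i^+=u_i(1+\sigma_i)$, where

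$$\sigma_i=-\alpha g_i+\alpha^2\xi_i\eta_i,\qquad|\sigma_i|\le2\kappa,\qquad|\sigma_i+\alpha g_i|\le\kappa\alpha .$$

If $u_i\le3/4$, then $g_i\le-1/3$ and $u_i$ increases. If $u_i\ge3H/4$, then $g_i\ge1/3$ and $u_i$ decreases. Hence the bounds $u_i\ge1/2$ and $u_i\le H$ persist.

Let $G=\emptyset$ and $V=\|u-e\|^2$. By (3) and (4), $\sum u_i(\xi_i^2+\eta_i^2)\le2M^2V$. Thus $\rho^2\le4M^2V$ and $\|u\xi\eta\|\le C\rho\sqrt V$. Since $1\le ug(u)/(u-1)\le M$,

$$\sqrt{V^+}\le(1-\alpha+C\alpha^2\rho)\sqrt V\le(1-\alpha/2)\sqrt V .$$

So $V-V^+\ge\kappa V/(2+8M^2V)$. By (4), $\Psi\le MV$, so this decrease is bounded below while $\Psi>\tau$. Initially $V\le H^2n$. □

**Lemma 6.** Let $I$ be a nonempty set of indices with $u_i>1$. There is a least $\alpha>0$ such that $u_i^+=1$ for some $i\in I$. For all $i\in I$ it satisfies

$$\alpha\le\frac2{1+u_i^{-1/2}}<2,\qquad 1+\alpha\xi_i,\ 1+\alpha\eta_i\in\left[\frac1{2u_i},2\right]. \tag{6}$$

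Along a regular sequence with $E=B$ and $I=J$, we have $u_j^+=(1+o(1))(1-\alpha/2)^2u_j$ for $j\in J$.

*Proof.* By the inequality of the means, $u_i^+\le u_i(1-\alpha g_i/2)^2$. The right side equals $1$ at $\alpha=2(1-u_i^{-1/2})/g_i$, and $g_i\ge1-1/u_i$. This proves existence and the first bound. Up to the chosen step, the two factors have product at least $1/u_i$, so they stay positive. Their sum is at most $2$, which gives the second bound.

If $E=B$, then $s_B=O(\mu)$. By Lemma 4(iii), both factors equal $1-\alpha/2+O(\mu/\mu_0)$ on $J$. By (6), $1-\alpha/2\ge u_j^{-1/2}/2\asymp\sqrt{\mu/\mu_0}$, so the error is negligible. □

When Rule R takes a long step, the test $S\le\kappa$ gives

$$\frac1{u_i}\le4\omega(u_i)\le4\kappa\quad(i\in G),\qquad |\xi_i|,|\eta_i|\le\sqrt\kappa\quad(i\in F),\qquad\sum_F(u_i^+-1)^2\le C\kappa. \tag{7}$$

Together with Lemmas 5 and 6, this shows that Rule R keeps the iterate interior and keeps $u\ge e/2$.

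Let $z^0$ be the starting point of the inner loop. We measure progress by

$$\Pi=M^2\sum_{i\in B}\phi(u_i)-\sum_{i\in B}\log\frac{x_i}{x_i^0},\qquad\phi(u)=\Big(1-\frac1u\Big)^2 .$$

The first sum is bounded however large $u$ is. This is what makes the count independent of the size of the update.

**Lemma 7.** There is $\kappa_1>0$, depending only on $M$, $H$ and $\kappa$, with the following property. Consider a regular sequence with $G\ne\emptyset$ and $\lim u_j/u_k\le\gamma^2$ for all $j,k\in J$. Along a subsequence, one step of Rule R has one of two outcomes.

(a) $G$ becomes empty.

(b) The new sequence is regular, the ratios $u_j/u_k$ on $J$ keep their limits, and $\lim(\Pi^+-\Pi)\le-\kappa_1$.

*Proof.* In the estimates of $\Pi$, all quantities stand for their limits. Put $\lambda^2=\sum_E\omega(u_i)$ and $\nu^2=\sum_Eu_i\xi_i^2$. By Lemma 4(ii), (4) and the Cauchy–Schwarz inequality,

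$$\sum_E\xi_i\ge\nu^2-M\lambda\nu\ge\tfrac12\nu^2-\tfrac12M^2\lambda^2. \tag{8}$$

We also use

$$\log t\ge t-1-(t-1)^2/\sqrt t\qquad(0<t\le2). \tag{9}$$

Indeed, $t-1-\log t$ is at most $(t-1)^2/2$ for $t\ge1$, and at most $(1-t)\log(1/t)\le(1-t)^2/\sqrt t$ for $t<1$. By Lemma 4(i), the indices in $B\setminus E$ do not change the second sum of $\Pi$.

*Short step.* Lemmas 5 and 4(iii) give regularity and the claim on the ratios. The indices in $B\setminus E$ keep $\phi=1$. For $i\in E$, Taylor's formula gives

$$\phi(u_i^+)-\phi(u_i)\le\frac2{u_i}\Big(1-\frac1{u_i}\Big)\sigma_i+\frac{C\sigma_i^2}{u_i}\le-2\alpha\,\omega(u_i)+C\alpha^2\big(\omega(u_i)+u_i\xi_i^2\big).$$

Here we used $g_i/(1-1/u_i)\ge1$, $g_i^2/u_i\le M^2\omega(u_i)$, $|\eta_i|\le|g_i|+|\xi_i|$ and $\alpha|\eta_i|\le1$. By (8) and (9),

$$\sum_E\log(1+\alpha\xi_i)\ge\tfrac\alpha2(\nu^2-M^2\lambda^2)-4\alpha^2\nu^2 .$$

Since $\alpha\le\kappa$, it follows that $\Pi^+-\Pi\le-\frac\alpha4(\lambda^2+\nu^2)$. Now $F\subseteq E$, so $\kappa\le S\le C(\lambda^2+\nu^2)$. Lemma 4 also gives $\rho^2\le C(1+\nu^2)$. Hence $\Pi$ falls by at least $\kappa^2/C$.

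*Long step with $G\cap B=\emptyset$.* Then $E=B$ and $G=J$. By Lemma 6 the ratios on $J$ keep their limits. Since $\min_Ju_j^+=1$, eventually $u_j^+\le H$ on $J$. By (7), $u_i^+\le2\le H$ on $B$. This is outcome (a).

*Long step with $G\cap B\ne\emptyset$.* We first show that $\lim\alpha<2$. If $G$ meets $E$, this follows from (6). Otherwise some $\eta_i$ with $i\in G$ tends to $-1$, and then $\lim\alpha\le1$.

So all variables of $J$ are multiplied by factors with the same positive limit. With (6), (7) and Lemma 4(i), this gives regularity and the claim on the ratios. It also shows that an index of $G$ with $u_i^+=1$ belongs to $B$.

At that index $\phi(u_i^+)=0$. At the other indices of $G$ we have $\phi(u_i^+)\le1$. Moreover $1-\phi(u_i)\le2/u_i\le8\omega(u_i)$ on $G$. Together with (7), this gives

$$\sum_B\big(\phi(u_i^+)-\phi(u_i)\big)\le-1+C\kappa .$$

Next apply (9) with $t=1+\alpha\xi_i$. For $i\in F$, the quadratic term is at most $8\xi_i^2$. For $i\in G\cap E$, by (6) and (7), it is at most $\alpha^2\xi_i^2\sqrt{2u_i}\le\frac\alpha2u_i\xi_i^2$. Thus (8) gives

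$$\sum_E\log(1+\alpha\xi_i)\ge\tfrac\alpha2(\nu^2-M^2\lambda^2)-8\kappa-\tfrac\alpha2\nu^2\ge-C\kappa .$$

Hence $\Pi$ falls by at least $1/2$. □

**Theorem 1.** Let $\psi$ be admissible, $\gamma\ge1$ and $\tau>0$. There is $C_0=C_0(\psi,\gamma,\tau)$ such that every CQP satisfying Assumption 1 has a number $\delta>0$ with the following property. If $z^0$ is $\gamma$-centered for some $\mu_0\le\delta$, and $0<\mu\le\delta\mu_0$, then the inner loop for $\mu$ with Rule R ends after at most $C_0n$ steps. All step sizes lie in $(0,2)$.

*Proof.* Let $k=\lfloor(M^2+\gamma^2)n/\kappa_1\rfloor+1$. By Lemma 5, it suffices to find $\delta\le1/(2\gamma)$ such that, within $k$ steps, the loop ends or $G$ becomes empty.

Suppose there is no such $\delta$. By Lemma 2, the counterexamples for $\delta\to0$ form a regular sequence with $u_j/u_l\le\gamma^2$ for all $j,l$. Apply Lemma 7 $k$ times. Outcome (a) never occurs. Since $\Pi\le M^2n$ at the start, after $k$ steps we have $\lim\Pi<-\gamma^2n$.

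On the other hand, $s_B^0\perp U$ and $s_B^0=O(\mu_0)$. By (5) and regularity, $\operatorname{dist}(x_B-x_B^0,U)\to0$. Therefore

$$\sum_B\frac{x_i^0s_i^0}{\mu_0}\Big(\frac{x_i}{x_i^0}-1\Big)\to0 .$$

The weights lie in $[\gamma^{-1},\gamma]$, so $\lim\sum_Bx_i/x_i^0\le\gamma^2n$. As $\log t\le t$, we get $\lim\Pi\ge-\gamma^2n$, a contradiction. □

**Corollary 1.** Fix an admissible kernel, $\tau$, a CQP and an initial point for Figure 1. There is $N$ such that, for every $\varepsilon>0$, the algorithm stops after at most $N$ steps for a suitable $\theta$ and suitable step sizes in $(0,2)$.

*Proof.* Let $\bar\mu$ be the initial parameter and $\gamma=\gamma_\tau$. Take $\delta$ from Theorem 1 for $2\gamma$, and choose $\ell>0$ with $\mu_0:=\exp(-\ell)\bar\mu\le\delta$.

Consider $k$ steps of size $\ell/k$ with right-hand side $-xs$ in (2). While the products $x_is_i$ are within a factor $4\gamma^2$ of each other, (3) gives $\xi_i^2+\eta_i^2\le4\gamma^2n$. Each step then multiplies each product by $1-\ell/k+O(k^{-2})$. So, for a large fixed $k$, all these points are interior, and the last one satisfies $(2\gamma)^{-1}<x_is_i/\mu_0<2\gamma$.

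The true right-hand side tends to $-xs$ as $\mu\to0$. Hence the same steps lead to a point that is $2\gamma$-centered for $\mu_0$ whenever $\mu\le\mu_1$, for some $\mu_1\le\delta\mu_0$. Choose $\theta$ so that the first update gives $\mu=\min\{\mu_1,\varepsilon/(2n)\}$. Take these $k$ steps and then follow Rule R. The total is at most $k+C_0n$. □

For the logarithmic kernel the constant can be made exact.

**Theorem 2.** Let $\psi=\psi_l$ and $\tau>0$. Every CQP satisfying Assumption 1 has a number $\delta>0$ with the following property. From the $\mu_0$-center with $\mu_0\le\delta$, the inner loop for any $\mu\le\delta\mu_0$ can be completed in at most $n$ steps.

*Proof.* Choose $\vartheta\in(0,\frac14)$ such that $n\psi_l(\sqrt u)\le\tau$ whenever $|u-1|\le2\vartheta$. Always take the step of Lemma 6 with $I=\{i:u_i>1+\vartheta\}$. As in Theorem 1, it suffices to treat a sequence of starting points with $\mu_0\to0$ and $\mu/\mu_0\to0$.

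We maintain four properties: regularity, $x_B/x_B^0\to e$, $\lim u\ge e$, and $u_j/u_k\to1$ on $J$. They hold at the start.

Since $1/x_B^0=s_B^0/\mu_0\perp U$, relation (5) gives $\sum_B\xi_i\to0$. Lemma 4(i) and (ii), with $\beta\equiv1$, then give $\xi_B\to0$. Consequently

$$u_i^+-1=(1-\alpha)(u_i-1)+o(1)\qquad(i\in E). \tag{10}$$

Both factors of an index outside $I$ are at least $1-2\vartheta-o(1)$, so the step is feasible.

Suppose that $I$ meets $B$. By (10) and Lemma 4(i), each index of $I\cap B$ reaches $1$ at a step size tending to $1$. At that step size, $u_J^+$ is still unbounded. So $\alpha\to1$, the four properties persist, and the number of $i\in B$ with $u_i\to1$ increases. This happens at most $|B|$ times.

Suppose that $I\cap B=\emptyset$. If $J=\emptyset$, then $\Psi\le\tau$ already. Otherwise one more step gives $u_J^+\to e$ by Lemma 6, and $|u_i^+-1|\le\vartheta+o(1)$ on $B$ by (10). The total is then at most $|B|+1\le n$. □

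### 3.2. A lower bound for arbitrary step sizes

Let $\gamma=\gamma_\tau$ and $\zeta=\frac12(3\gamma^2)^{-n}$. Consider

$$\min\Big\{\sum_{i=1}^n\big(x_i+\tfrac12q_ix_i^2\big):x\ge0\Big\},\qquad q_i=(3\gamma^2)^{i-n}. \tag{11}$$

This problem is strictly convex, and its solution is strictly complementary.

**Lemma 8.** In problem (11), let $z^0$ be $\gamma$-centered for $\mu_0\le1/(2\gamma)$. Suppose that $k<n$ steps with parameter $\mu$, of any feasible positive sizes, lead to a point that is $\gamma$-centered for $\mu$. Then $\mu\ge(\zeta\mu_0)^{2^k}$.

*Proof.* Put $t_i=q_ix_i$. Then $s_i=1+t_i$, $u_i\ge t_i/\mu$, and (2) gives

$$t_i^+=t_i(1-\alpha r_i),\qquad r_i=g_i\,h(t_i),\qquad h(t)=\frac{1+t}{1+2t}.$$

Let $Y_l=4(\gamma\zeta\mu_0)^{2^l}$, so that $Y_{l+1}=Y_l^2/4$. If the lemma fails, then $\mu<Y_k/(2\gamma)$. We claim that after $l\le k$ steps,

$$t_{l+1}\ge Y_l,\qquad t_{i+1}\ge2t_i\quad(l<i<n),\qquad t_n\le1/2. \tag{12}$$

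At the start, $t_i(1+t_i)=q_ix_is_i\le1/2$. So $\frac23q_ix_is_i\le t_i\le q_ix_is_i$, which gives (12) for $l=0$.

Assume (12) for some $l<k$. Then $\mu\le Y_l^2/8$. For $i>l$ we have $u_i>1$, so $1-1/u_i\le g_i\le1$ and $0<r_i\le1$. Since $h'\le-1/4$ on $[0,\frac12]$, for $l<i<j$ we obtain

$$r_i-r_j\ge h(t_i)-h(t_j)-\frac\mu{t_i}\ge\frac{t_j}8-\frac{Y_l}8\ge\frac{t_j}{16}.$$

Hence the ratios $t_{i+1}/t_i$, $i>l$, do not decrease, and $t_n$ decreases. Feasibility requires $\alpha r_{l+1}<1$. Therefore

$$t_{l+2}^+\ge t_{l+2}\Big(1-\frac{r_{l+2}}{r_{l+1}}\Big)\ge\frac{t_{l+2}^2}{16}\ge Y_{l+1}.$$

This proves the claim. After $k$ steps it gives $u_{k+1}\ge Y_k/\mu>2\gamma$, a contradiction. □

**Theorem 3.** Run the algorithm on (11) with any admissible kernel, from any point with $\Psi\le\tau$ and parameter $\mu_0\le1/(2\gamma)$. Allow any step sizes, and allow $\theta$ to change at each update. If the algorithm stops after $N<n$ steps, then

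$$x^Ts\ge(\zeta^2\mu_0/\gamma)^{2^N}.$$

In particular, $N\ge n$ for all sufficiently small $\varepsilon$, however small $\mu_0$ is.

*Proof.* Let $\mu_1,\mu_2,\dots$ be the parameters of the nonempty inner loops, and let $k_1,k_2,\dots\ge1$ be their lengths. By Lemma 8,

$$\zeta^2\mu_l\ge\zeta^2(\zeta\mu_{l-1})^{2^{k_l}}\ge(\zeta^2\mu_{l-1})^{2^{k_l}}.$$

So the last of these parameters is at least $(\zeta^2\mu_0)^{2^N}$. The final point is $\gamma$-centered for it, which gives the inequality. At termination $x^Ts<\gamma\varepsilon$, which gives the last statement. □

**Remark 1.** The range $(0,2)$ in Theorem 1 cannot be shortened either. For $\min\{x^2/2:x\ge0\}$ we have $x^+=x(1-\alpha g/2)\ge x(1-\alpha/2)$. Step sizes bounded by $\bar\alpha<2$ therefore force linear convergence, as in [5, 6].

### 3.3. A lower bound for exact line search

Exact line search chooses a minimizer of $\Psi$ on the feasible part of the ray. Consider

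$$\min\Big\{\sum_{i=1}^n\big((1-q_i)x_i+\tfrac12q_ix_i^2\big):x\ge0\Big\},\qquad q=(0,\tfrac1{10},1,\dots,1), \tag{13}$$

started at the center $x=s=e$ with parameter $1$. The last $r=n-2$ indices are degenerate. We show that, for a steep kernel, the first two indices take turns blocking the long step that the others need.

**Theorem 4.** Let $\psi$ be steep, for instance $\psi_h/2$. Let $\tau>0$, and let $n$ be sufficiently large in terms of $\psi$. There is a constant $W_0$ such that the following holds on (13) with exact line search.

(i) The first inner loop takes at least $\log_7\frac1{(1-\theta)W_0}$ steps.

(ii) For $\varepsilon\le1$, the algorithm takes at least $\sqrt{\log_7(1/\varepsilon)}-O(1)$ steps, uniformly in the fixed parameter $\theta$.

(iii) If $\psi$ is replaced by $\psi_l$, the length of the first inner loop is bounded independently of $\theta$.

*Proof.* Choose $\bar u<1$ such that $\beta(u)-u\ge20$ on $(0,\bar u]$. Assume $r\ge5$ and $r>16\max_{[\bar u,1]}|g|$. Then

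$$-g(u)\ge r/16\quad\text{implies}\quad u<\bar u. \tag{14}$$

Choose $W_0$ larger than $130$, $\gamma_\tau$, $32(r+1)$ and $56\max_{[1/(12r),1]}\beta$. Put $R=1/(1-\theta)=1/\mu$. For (i) we may assume $R\ge W_0$.

By symmetry, the degenerate indices share one value $W$ of $u$. With $\pi_i=q_ix_i/(s_i+q_ix_i)$, and a dot for the derivative in $\alpha$,

$$u_i^+=u_i\big(1-\alpha(1-\pi_i)g_i\big)(1-\alpha\pi_ig_i),\qquad\dot u_i=-u_ig_i\big(1-2\alpha\pi_i(1-\pi_i)g_i\big).$$

Here $\pi_1=0$, and $\pi_i=1/2$ for $i\ge3$. Also $\pi_2\le\mu u_2/8$, and $\pi_2\le1/11$ when $u_2\le R$. An exact step satisfies

$$g(u_1^+)\dot u_1+g(u_2^+)\dot u_2+r\,g(W^+)\dot W=0. \tag{15}$$

Call a point *locked* if $W\le R$ and, for some ordering $\{i,j\}=\{1,2\}$,

$$10\le u_i\le\min\{4W,R\},\qquad u_j<\bar u,\qquad K:=-u_jg_j\le W/8 .$$

Then $K\ge20$.

*The first step gives a locked point.* Initially $u=Re$ and $\pi_2=1/11$. Feasibility of $x_1$ requires $\alpha g(R)<1$. Hence $R/13\le u_2^+\le R$ and $R/4\le W^+\le R$. Moreover

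$$\dot u_1=-Rg(R),\qquad 0\le-\dot u_2\le Rg(R),\qquad \tfrac12Rg(R)\le-\dot W\le Rg(R).$$

By (15), $0.45r\le-g(u_1^+)\le r+1$. So $u_1^+<\bar u$ by (14), and the new $K$ is at most $r+1\le W^+/8$.

*A locked point with $W\ge W_0$ is followed by a locked point with $W^+\ge W/7$.* Since $g_i\ge0.9$ and $\pi_i\le1/11$, feasibility of $x_i$ gives $\alpha<11/9$. Thus $W/7\le W^+\le W$. Using $\pi_j|g_j|\le\mu K/8\le1/64$, we find on the whole feasible interval

$$0.3W\le-g(W^+)\dot W\le W,\qquad u_i/2\le-\dot u_i\le u_i,\qquad K\le\dot u_j\le2K. \tag{16}$$

As $g\le1$, equation (15) gives $g(u_i^+)\dot u_i\ge0.3rW-2K\ge rW/4$. Hence $-g(u_i^+)\ge rW/(4u_i)\ge r/16$, and $u_i^+<\bar u$ by (14).

By (16), this forces $\alpha\ge0.9$. Therefore

$$10\le0.9K\le u_j^+\le1+\tfrac{22}9K\le W/2\le\min\{4W^+,R\}.$$

Now $g(u_j^+)>0$, so (15) and (16) give $-g(u_i^+)\le2rW/u_i\le rW/5$. Let $K^+=-u_i^+g(u_i^+)$. If $u_i^+\le1/(12r)$, then $K^+\le W/60$. Otherwise $K^+\le\beta(u_i^+)\le W_0/56$. In both cases $K^+\le W^+/8$. So the new point is locked, with $i$ and $j$ exchanged.

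The inner loop cannot end while $W\ge W_0$. This proves (i).

For (ii), let $N$ be the total number of steps. By (i), $R\le7^NW_0$. A nonempty inner loop divides $x^Ts$ by at most $\gamma_\tau^2R$, and there are at most $N$ such loops. Finally $x^Ts<\gamma_\tau\varepsilon$. Hence $n/(\gamma_\tau\varepsilon)\le(\gamma_\tau^2W_07^N)^N$, which gives (ii).

For (iii), we have $g(u)=1-1/u$ and $u_1^+-1=(1-\alpha)(u_1-1)$. Let $R$ be large.

The computation of the first step still applies. It gives $1/(r+2)\le u_1<1$, with $u_2$ and $W$ of order $R$.

In the second step $\alpha<11/9$, and the first two estimates of (16) hold with $i=2$. The first term of (15) is at most $r+1$ in absolute value. So $g(u_2^+)<0$, that is, $u_2^+<1$. Then $\alpha\ge0.9$ and $|u_1^+-1|\le2/9$, while $W^+\ge R/28$.

In the third step, the trial value $\alpha=2/(1+W^{-1/2})\in[1,2)$ is feasible. It gives $W^+=1$, $|u_1^+-1|\le2/9$ and $1\le u_2^+\le4$. The exact step is at least as good. So, after three steps, $\Psi$ is bounded independently of $R$. For bounded $R$ this is true from the start.

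From then on $u$ stays in a fixed compact subset of the positive orthant, and $\xi,\eta$ are bounded by (3). Along the ray, $\Psi$ depends only on $u,\xi,\eta$ and $\alpha$, and its derivative at $0$ is $-\frac12\sum u_ig_i^2$. By compactness, each step reduces $\Psi$ by a fixed positive amount while $\Psi>\tau$. □

The results are collected in Table 1.

| Kernel | Step sizes | Starting point | Worst-case steps for one update, $\theta\to1$ |
|---|---|---|---|
| Admissible | Best possible | $\Psi\le\tau$, $\mu_0$ small | Between $n$ and $C_0n$ |
| Logarithmic | Best possible | $\mu_0$-center, $\mu_0$ small | Exactly $n$ |
| Admissible | At most $\bar\alpha<2$ | Center | $\Omega(\log\frac1{1-\theta})$ |
| Steep, $n$ large | Exact line search | Center | $\Omega(\log\frac1{1-\theta})$ |

*Table 1. Cost of a very large update for a fixed threshold $\tau$.*

### 3.4. Concluding remarks and future research

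For each fixed CQP, the factor $\log(n/\varepsilon)$ in the bound of [3] can be removed without changing the search direction. What replaces it near the solution set is a cost of order $n$, and no choice of step sizes lowers this order. Exact line search does not achieve it with the kernel (1), and Theorem 4(iii) shows that the steep barrier term is the cause.

Our proof gives no estimate of $\delta$, and the bound $N$ of Corollary 1 depends on the data. So we do not improve the data-independent bound $O(\sqrt n\log(n/\varepsilon))$ at moderate accuracy. It would be of interest to decide whether $N$ can be bounded in terms of $n$, $\psi$ and $\tau$ alone, and whether the order $\sqrt{\log(1/\varepsilon)}$ in Theorem 4 is attained.
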